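\documentclass[10pt,nofootinbib,notitlepage,onecolumn,pra]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A one-recursion proof of the QuNetQFL convergence bound\\ and its correction for non-IID clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum-secure federated learning protocol QuNetQFL of Liu \emph{et al.} comes with one theorem, which states that the expected loss decays geometrically to a floor set by gradient noise and quantization. Here we prove this bound, with unchanged constants and learning rates, from one descent inequality and one scalar recursion. The proof covers clients whose stochastic gradients are unbiased for the global loss, the setting in which the original argument is sound. It also covers arbitrary clients that take one local step per round. For arbitrary clients and several local steps the bound cannot be proved, because it is false: it fails for two quadratic losses, even when they share a minimizer. In that generality we prove a corrected bound from the original four assumptions alone. It has an extra drift term and a condition-number factor on the initial error, and we show that neither change can be omitted.
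\end{abstract}

\maketitle

\section{Introduction}

Federated averaging trains a shared model by alternating stochastic gradient descent (SGD) on the clients with averaging on a server~\cite{mcmahan}. Its convergence has been studied for independent and identically distributed (IID) client data and for non-IID data~\cite{khaled,woodworth}, as well as under quantized communication~\cite{fedpaq,amiri}. In QuNetQFL~\cite{liu}, the quantized updates are also hidden by masks obtained from quantum key distribution. These masks cancel at the server, so the protocol optimizes exactly as quantized federated averaging does.

Theorem~1 of Ref.~\cite{liu}, stated in its Supplementary Information, bounds the expected loss after $T$ rounds. Its proof works on two levels. It first derives and solves a recursion for each client within a round. It then estimates the quantization error by a separate smoothness argument at an auxiliary averaged model, and solves a second recursion over the rounds.

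However, the bound contains no term that measures disagreement among the clients. Several local steps on different losses are known to move the limit of federated averaging away from the minimizer~\cite{pathak,malinovsky,charles}, and the size of this bias has been analyzed in detail~\cite{mangold,wang}. Any new proof must therefore also settle the scope of the statement.

In this work, we treat the quantization error as part of the noise in the last local step of each round. The whole protocol then consists of noisy gradient steps and of averagings that cannot increase the mean loss, and a single recursion gives the bound (Theorem~\ref{thm:main}). If the assumptions of Ref.~\cite{liu} are read as making the stochastic gradients unbiased for the global loss, this is the entire theorem. If they are read as allowing arbitrary client losses, as the notation there suggests, we do not prove the statement as printed. We refute it (Proposition~\ref{prop:counter}) and use the same recursion to prove a replacement (Theorem~\ref{thm:general}).

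\section{Results}

\subsection{Framework and assumptions}

As in the analysis of Ref.~\cite{liu}, there are $K$ participating clients with fixed weights $p_k>0$, $\sum_kp_k=1$, and differentiable losses $f_k:\RR^M\to\RR$. The global loss $f=\sum_kp_kf_k$ has minimum $f^*=f(\theta^*)$, and $\EE f(\theta^0)$ is finite. In round $t$, client $k$ starts from $\theta_k^{t,0}=\theta^t$ and computes
\begin{equation}
\theta_k^{t,s+1}=\theta_k^{t,s}-\eta g_k^{t,s},\qquad s=0,\dots,\tau-1,
\end{equation}
where $g_k^{t,s}$ is a stochastic gradient on a mini-batch of size $b$. It quantizes $p_k(\theta_k^{t,\tau}-\theta^t)$ to $q$ bits on $[-\beta,\beta]$, making an error $\Omega_k^t$, and uploads the masked result. Once the masks cancel, the server holds
\begin{equation}\label{eq:server}
\theta^{t+1}=\sum_kp_k\theta_k^{t,\tau}+\Omega^t,\qquad \Omega^t=\sum_k\Omega_k^t .
\end{equation}
The following are the four assumptions of Ref.~\cite{liu}, with the conditioning made explicit.

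\begin{assumption}\label{a1}
Every $f_k$ is $\mu$-strongly convex, with $\mu>0$, and $2\mu(f_k-f^*)\le\|\nabla f_k\|^2$ everywhere.
\end{assumption}

\begin{assumption}\label{a2}
Every $f_k$ is $L$-smooth: $f_k(y)\le f_k(x)+\langle\nabla f_k(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{a3}
Given the past, $g_k^{t,s}-\nabla f_k(\theta_k^{t,s})$ has mean zero and mean squared norm at most $\sigma^2/b$.
\end{assumption}

\begin{assumption}\label{a4}
Given the past, including all local steps of round $t$, the coordinates of each $\Omega_k^t$ are independent and uniform on $(-\delta_q,\delta_q)$, where $\delta_q=\beta/(2^{q-1}-1)$.
\end{assumption}

No independence between clients is needed. In particular, we allow $\Omega_1^t=\dots=\Omega_K^t$, the case computed in Ref.~\cite{liu}. Throughout, $0<\eta\le1/L$ and
\begin{equation}
\rho=1-\eta\mu\in[0,1),\qquad \kappa=\frac L\mu,\qquad E_g=\frac{\kappa\eta\sigma^2}{2b},\qquad E_q=\frac{LMK^2\delta_q^2}{6}.
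\end{equation}

\subsection{Convergence analysis}

Equation~\eqref{eq:bound} below is exactly the inequality asserted in Ref.~\cite{liu}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a4} hold. Suppose that either (i) each $g_k^{t,s}$ has conditional mean $\nabla f(\theta_k^{t,s})$, as in the IID setting $f_k=f$, or (ii) $\tau=1$. Then, for all $T\ge1$,
\begin{equation}\label{eq:bound}
\EE f(\theta^T)-f^*\le\rho^{T\tau}\big(\EE f(\theta^0)-f^*\big)+(1-\rho^{T\tau})\Big[E_g+\frac{E_q}{1-\rho^\tau}\Big].
\end{equation}
\end{theorem}

\begin{proof}
The function $F=f-f^*$ is $L$-smooth and $\mu$-strongly convex. Minimizing both sides of the strong convexity inequality gives $\|\nabla f\|^2\ge2\mu F$. Hence, for any point $x$ and any random vector $z$ of mean zero,
\begin{equation}\label{eq:descent}
\EE F\big(x-\eta\nabla f(x)+z\big)\le F(x)-\eta\Big(1-\frac{\eta L}2\Big)\|\nabla f(x)\|^2+\frac L2\EE\|z\|^2\le\rho F(x)+\frac L2\EE\|z\|^2 .
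\end{equation}

Assume (i). Number all local steps by $n=t\tau+s$ with $0\le s<\tau$. Let $\chi_n=1$ if $s=\tau-1$ and $\chi_n=0$ otherwise, and put
\begin{equation}\label{eq:xy}
x_k^n=\theta_k^{t,s},\qquad y_k^n=x_k^n-\eta g_k^{t,s}+\chi_n\Omega^t .
\end{equation}
Given the past before step $n$, we have $y_k^n=x_k^n-\eta\nabla f(x_k^n)+z$ with $z$ of mean zero. Its gradient and quantization parts are uncorrelated by Assumption~\ref{a4}, and $\|\Omega^t\|^2\le K\sum_k\|\Omega_k^t\|^2$. So, conditionally,
\begin{equation}\label{eq:noise}
\frac L2\EE\|z\|^2\le\frac L2\Big(\frac{\eta^2\sigma^2}{b}+\chi_n\frac{K^2M\delta_q^2}{3}\Big)=(1-\rho)E_g+\chi_nE_q .
\end{equation}
By Eq.~\eqref{eq:server}, $x_k^{n+1}$ equals $y_k^n$ if $\chi_n=0$ and $\sum_jp_jy_j^n$ if $\chi_n=1$. Convexity of $F$ and Eq.~\eqref{eq:descent} therefore show that $W_n=\sum_kp_k\EE F(x_k^n)$ satisfies
\begin{equation}\label{eq:rec}
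W_{n+1}\le\sum_kp_k\EE F(y_k^n)\le\rho W_n+(1-\rho)E_g+\chi_nE_q .
\end{equation}
Iterating gives $W_{T\tau}\le\rho^{T\tau}W_0+(1-\rho^{T\tau})E_g+E_q\sum_{j=0}^{T-1}\rho^{j\tau}$. Since $W_{t\tau}=\EE F(\theta^t)$, this is Eq.~\eqref{eq:bound}.

In case (ii), replace every $g_k^{t,0}$ by $\sum_jp_jg_j^{t,0}$ in Eq.~\eqref{eq:xy}, which leaves $\sum_kp_ky_k^n$ unchanged. This average has conditional mean $\nabla f(\theta^t)$ and, by convexity of $\|\cdot\|^2$, variance at most $\sigma^2/b$. The same argument applies.
\end{proof}

\subsection{Failure of the bound for non-IID clients}

Conditions (i) and (ii) are not listed in the theorem of Ref.~\cite{liu}, but the first enters its proof. That proof appeals to convexity for the inequality
\begin{equation}\label{eq:gap}
f\Big(\sum_kp_kx_k\Big)\le\sum_kp_kf_k(x_k),
\end{equation}
whereas convexity gives $f(x_k)$ on the right. In fact, Eq.~\eqref{eq:gap} holds for all $x_1,\dots,x_K$ only if $\nabla f_k=\nabla f$ for every $k$. To see this, note that the right side minus the left side vanishes at $x_1=\dots=x_K=x$. If this difference is nonnegative everywhere, its gradient in $x_k$ at that point, $p_k(\nabla f_k(x)-\nabla f(x))$, must be zero. Thus case (i) includes every family of losses for which Eq.~\eqref{eq:gap} is valid.

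No other argument can remove the restriction altogether, as the next result shows.

\begin{proposition}\label{prop:counter}
There are quadratic losses satisfying Assumptions~\ref{a1}--\ref{a4}, with $K=2$, $p_1=p_2=\frac12$, $\mu=1$ and $\sigma=0$, that behave as follows for every $\delta_q$.

(a) For one pair of losses, $L=2$ and $\theta^0=\theta^*$. For every $\tau\ge2$ and $0<\eta\le1/L$ there is $d>0$, independent of $\delta_q$, such that $\EE f(\theta^T)-f^*\ge\frac34d^2$ for all $T\ge1$. If $\eta\tau\le\frac14$, then also
\[
\liminf_{T\to\infty}\big(\EE f(\theta^T)-f^*\big)\ge\frac{\eta^2(\tau-1)^2}{48}.
\]

(b) For every integer $\kappa\ge3$ there is a pair with $L=\kappa$, a common minimizer and a common minimum value, such that for $\eta=1/L$ and $\tau=\kappa$,
\[
f(\theta^0)-f^*=\frac34,\qquad \EE f(\theta^1)-f^*\ge\frac{\kappa}{1600}.
\]
\end{proposition}

The proof is given in Methods. In (a), the right side of Eq.~\eqref{eq:bound} is at most $E_q/(1-\rho^\tau)$, which tends to zero as $q\to\infty$. The bound thus fails for all $T\ge1$ once $q$ is large. For example, with $\eta=\frac12$, $\tau=2$, $\beta=4$ and $q=8$, the left side is at least $3/64$ and the right side is below $0.002$.

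In (b), the right side at $T=1$ is at most $\frac34+E_q$, so the bound fails when $\kappa\ge1600$ and $E_q<\frac14$. Here $f$, $f_1$ and $f_2$ have the same minimum. Reading $f^*$ in Assumption~\ref{a1} as the minimum of each $f_k$ therefore does not rescue the statement.

\subsection{Convergence for arbitrary clients}

Define the gradient dissimilarity at the optimum, and the associated drift error, by
\begin{equation}
\zeta^2=\sum_kp_k\|\nabla f_k(\theta^*)\|^2,\qquad E_d=\frac L2\kappa^2\eta^2(\tau-1)^2\zeta^2 .
\end{equation}
Both are always finite, so they impose no further assumption.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{a1}--\ref{a4} alone, for all $\tau\ge1$ and $T\ge1$,
\begin{equation}\label{eq:general}
\EE f(\theta^T)-f^*\le\kappa\,\rho^{T\tau}\big(\EE f(\theta^0)-f^*\big)+(1-\rho^{T\tau})\Big[E_g+E_d+\frac{E_q}{1-\rho^\tau}\Big].
\end{equation}
\end{theorem}

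The proof, given in Methods, applies the recursion~\eqref{eq:rec} to a squared distance in place of $F$.

\textbf{Asymptotic behavior}: The rate $\rho$, the range of $\eta$ and the terms $E_g$ and $E_q$ of Ref.~\cite{liu} all carry over to arbitrary clients, and the bound on the error floor rises by $E_d$. Both changes in Eq.~\eqref{eq:general} are needed. In Proposition~\ref{prop:counter}(a) one has $E_d=16\eta^2(\tau-1)^2$, so the drift term has the correct order in $\eta$ and $\tau$ when $\eta\tau\le\frac14$. In Proposition~\ref{prop:counter}(b) one has $E_g=E_d=0$, and letting $q\to\infty$ shows that the prefactor $\kappa$ cannot be replaced by anything smaller than $\kappa/1200$.

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses smoothness once and solves one recursion. The argument of Ref.~\cite{liu}, the only earlier one for Eq.~\eqref{eq:bound} that we know, does each twice and passes between local and global losses through Eq.~\eqref{eq:gap}. The saving comes from Eq.~\eqref{eq:xy}, which places both sources of noise in the same step. The ingredients themselves are standard. Equation~\eqref{eq:descent} is the usual one-step estimate for SGD~\cite{karimi,bottou}, and the principle that local SGD on IID data inherits the guarantee of a single machine appears in Woodworth \emph{et al.}~\cite{woodworth}.

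The results for non-IID clients also have close predecessors. Proposition~\ref{prop:counter}(a) is an instance of the known fixed-point bias~\cite{pathak,malinovsky,charles}, whose worst case for quadratics is computed in Ref.~\cite{wang}. For exact gradients and $\eta\mu\tau\le1$, Mangold \emph{et al.}~\cite{mangold} bound this bias by $\kappa\eta(\tau-1)\zeta$, the same radius that appears in $E_d$. The shift used to prove Theorem~\ref{thm:general} adapts the intermediate limit points that Mishchenko, Khaled and Richt\'arik use for random reshuffling~\cite{mishchenko}. We do not claim that the dependence of $E_d$ on $\kappa$ is optimal.

Like the original theorem, our bounds rely on strong convexity and on the random model of quantization in Assumption~\ref{a4}. The counterexamples concern only the convergence statement of Ref.~\cite{liu}, and have no bearing on its security analysis or its experiments.

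\section{Materials and methods}

\subsection{Two quadratic counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The clients use exact gradients, and the quantization errors are drawn as in Assumption~\ref{a4}. Each $f_k$ below is a quadratic with minimum $0$ and Hessian eigenvalues in $[1,L]$. Hence $f^*\ge0$ and $2(f_k-f^*)\le2f_k\le\|\nabla f_k\|^2$, so all four assumptions hold.

(a) Take $M=1$, $\theta^0=0$ and
\[
f_1(x)=\tfrac12(x-2)^2,\qquad f_2(x)=(x+1)^2 .
\]
Then $f(x)=\frac34x^2+\frac32$, so $\theta^*=0$ and $\zeta^2=4$. Put $a=(1-\eta)^\tau$ and $c=(1-2\eta)^\tau$. Starting from $x$, the two clients finish a round at $2+a(x-2)$ and $-1+c(x+1)$. Thus $m_t=\EE\theta^t$ obeys
\[
m_{t+1}=\frac{a+c}2\,m_t+d,\qquad d=\frac{1-2a+c}2=\frac12\eta^2\tau(\tau-1)r^{\tau-2}
\]
for some $r\in(1-2\eta,1)$, by the mean value theorem for the second difference of $r\mapsto r^\tau$. In particular, $d>0$ and $m_T\ge d$ for $T\ge1$. Jensen's inequality gives $\EE f(\theta^T)-f^*\ge\frac34m_T^2\ge\frac34d^2$. For $\eta=\frac12$ and $\tau=2$ we have $d=\frac14$, which yields the value $3/64$ quoted above.

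If $\eta\tau\le\frac14$, Bernoulli's inequality gives $r^{\tau-2}\ge1-2\eta\tau\ge\frac12$ and $1-\frac{a+c}2\le\frac32\eta\tau$. Therefore $\lim_Tm_T=d/(1-\frac{a+c}2)\ge\eta(\tau-1)/6$, and the second claim follows.

(b) Take $M=2$, $\theta^0=(0,1)$ and
\[
f_1(u,v)=\tfrac12(\kappa u^2+v^2),\qquad f_2(u,v)=u^2+uv+v^2 .
\]
Both losses are minimized at the origin, $f^*=0$ and $f(\theta^0)=\frac34$. The Hessian of $f_2$ has eigenvalue $3$ along $(1,1)$ and eigenvalue $1$ along $(-1,1)$. Put
\[
a=(1-1/\kappa)^\kappa\ge\tfrac14,\qquad c=(1-3/\kappa)^\kappa\le e^{-3}<\tfrac1{20}.
\]
The first client finishes the round at $(0,a)$ and the second at $\frac c2(1,1)+\frac a2(-1,1)$. The first coordinate of $\EE\theta^1$ is therefore $(c-a)/4$, which has modulus at least $\frac1{20}$. Since $f(u,v)\ge\kappa u^2/4$, Jensen's inequality gives $\EE f(\theta^1)\ge\kappa/1600$.
\end{proof}

The failure does not come from the noise model. In the first round of either example, every local update has norm at most $2$. With $\beta=4$ and large $q$, the deterministic rounding of the actual protocol causes neither clipping nor overflow, and its error tends to zero. Equation~\eqref{eq:bound} then fails at $T=1$ in the same way.

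\subsection{Shifted iterates for arbitrary clients}

We use one standard fact~\cite[Theorem~2.1.5]{nesterov}: if a differentiable function $\varphi$ satisfies
\[
0\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\frac\ell2\|y-x\|^2\qquad\text{for all }x,y,
\]
then $\nabla\varphi$ is $\ell$-Lipschitz. The hypothesis holds for $f_k$ with $\ell=L$. Since $\eta L\le1$, it also holds for $\frac12\|\cdot\|^2-\eta f_k$ with $\ell=\rho$. Hence $\nabla f_k$ is $L$-Lipschitz and $G_k(x)=x-\eta\nabla f_k(x)$ is $\rho$-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $V(x)=\frac L2\|x-\theta^*\|^2$. Smoothness and strong convexity give $f-f^*\le V\le\kappa(f-f^*)$. Put $h_k=\nabla f_k(\theta^*)$, and shift the points of Eq.~\eqref{eq:xy} to
\[
\tilde x_k^n=x_k^n+s\eta h_k,\qquad \tilde y_k^n=y_k^n+(s+1)\eta h_k\qquad(n=t\tau+s,\ 0\le s<\tau).
\]
Because $\sum_kp_kh_k=0$, it is still true that $\tilde x_k^{n+1}$ equals $\tilde y_k^n$ if $\chi_n=0$ and $\sum_jp_j\tilde y_j^n$ if $\chi_n=1$.

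Given the past before step $n$, the mean of $\tilde y_k^n$ is $m=G_k(x_k^n)+(s+1)\eta h_k$. Direct substitution shows that
\[
m-\theta^*=G_k(\tilde x_k^n)-G_k(\theta^*)+\eta\big(\nabla f_k(\tilde x_k^n)-\nabla f_k(x_k^n)\big).
\]
The two Lipschitz bounds, together with $\eta L=(1-\rho)\kappa$ and $s\le\tau-1$, yield
\[
\|m-\theta^*\|\le\rho\,\|\tilde x_k^n-\theta^*\|+(1-\rho)\,\kappa\eta(\tau-1)\|h_k\| .
\]
By convexity of the square,
\[
V(m)\le\rho V(\tilde x_k^n)+(1-\rho)\frac L2\kappa^2\eta^2(\tau-1)^2\|h_k\|^2 .
\]
The centered part $z=\tilde y_k^n-m=\eta(\nabla f_k(x_k^n)-g_k^{t,s})+\chi_n\Omega^t$ satisfies Eq.~\eqref{eq:noise} by Assumptions~\ref{a3} and~\ref{a4}, and conditionally $\EE V(\tilde y_k^n)=V(m)+\frac L2\EE\|z\|^2$. Since $V$ is convex, $\widetilde W_n=\sum_kp_k\EE V(\tilde x_k^n)$ therefore obeys
\[
\widetilde W_{n+1}\le\sum_kp_k\EE V(\tilde y_k^n)\le\rho\widetilde W_n+(1-\rho)(E_g+E_d)+\chi_nE_q .
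\]
This is Eq.~\eqref{eq:rec} with $E_g+E_d$ in place of $E_g$. Iterating it, and using $\widetilde W_{t\tau}=\EE V(\theta^t)$ and $f-f^*\le V\le\kappa(f-f^*)$, proves Eq.~\eqref{eq:general}.
\end{proof}

\end{document}
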